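# LTL Satisfiability, Treedepth, and the Ordinal ε₀

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how LTL satisfiability depends on the treedepth $k$ of the syntax graph of a formula, where conjunction and disjunction have unbounded arity. Let $H_{\varepsilon_0}$ be the Hardy function of level $\varepsilon_0$. In every operator fragment containing F, G or U, smallest models have worst-case size $H_{\varepsilon_0}(\Theta(k))$, and satisfiability is NP-hard already at treedepth $O(H_{\varepsilon_0}^{-1}(|\varphi|))$. Full LTL can be decided in time $H_{\varepsilon_0}(O(k))\cdot|\varphi|$. Unless P = NP, this is optimal up to the constant in the argument, and no function provably total in Peano arithmetic can serve as the parameter dependence. Unconditionally, the statement that treedepth bounds the size of smallest models is true but unprovable in Peano arithmetic.

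## I. Introduction

A problem is fixed-parameter tractable if it can be solved in time $f(k)\cdot n^{O(1)}$, where $n$ is the input length, $k$ is the parameter and $f$ is computable. The definition places no limit on the growth of $f$. For natural problems in NP one usually meets exponential functions, and a tower of exponentials is regarded as extreme.

For Linear Temporal Logic (LTL) the classical parameter is the length of the formula [3]. Lück and Meier [1] proposed to measure its *syntax graph* instead, which is the syntax tree with equal variables merged. They proved that satisfiability is W[1]-hard for pathwidth and temporal depth combined, in every fragment containing F, G or U. They asked for a parameter below formula length that makes all operators tractable. The natural next candidate is the *treedepth* of the syntax graph, since it bounds both pathwidth and temporal depth.

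In this paper we determine the cost of this parameter for satisfiability, allowing $\wedge$ and $\vee$ of unbounded arity. The answer is the function $H_{\varepsilon_0}$, which eventually dominates every function that is provably total in Peano arithmetic (PA). Our main results hold for every fragment containing F, G or U.

- There are satisfiable formulas of treedepth $k$ whose smallest models have size $H_{\varepsilon_0}(\Omega(k))$.
- Satisfiability is NP-hard for formulas of treedepth $O(H_{\varepsilon_0}^{-1}(|\varphi|))$. It is PSPACE-hard there if the fragment contains U or additionally X.

We match both results for full LTL, with models of size $H_{\varepsilon_0}(O(k))$ and an algorithm running in time $H_{\varepsilon_0}(O(k))\cdot|\varphi|$. Thus the NP-complete F-fragment is solvable in linear time at every fixed treedepth, but unless P = NP the constant factors outgrow every provably total function of PA.

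The obstacle to a lower bound is that the repeated parts of a formula of small treedepth communicate only through conjunctions and disjunctions. Any one of them may imitate another, so the formula cannot directly demand that exactly one of them acts. However, if each of $y$ steps must use up at least one of $y$ objects, then each step uses exactly one. This gives an exact counter of size $y$, provided that a counter of size $y-1$ supplies the clock. The main work is to travel along the resulting chain of counters without having a long path in the formula. We use a tower of $h$ trees, each of which shortcuts the previous one. It costs treedepth $O(h)$ and supports a chain of length about $H_{\varepsilon_0}(h-1)$.

### A. Related Work

The classical complexity of LTL fragments is due to Sistla and Clarke [2] and to Demri and Schnoebelen [4]. Besides [1], structural parameters were studied by Praveen for modal logic [5] and by Meier et al. for clausal LTL [6].

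The closest lower bounds are those of Frick and Grohe for monadic second-order logic [7] and of Achilleos, Lampis and Mitsou for modal logic [8]. They exclude elementary parameter dependence unless P = NP. We follow their strategy of proving hardness for a very slowly growing parameter. The level $\varepsilon_0$ is known from infinite-state verification [9], where the problems themselves are that hard. Building large counters from smaller ones goes back to Stockmeyer [10].

On the algorithmic side, Wrochna [11] used treedepth for reconfiguration problems. Depian et al. [12] obtained a uniform algorithm for Strict NP on bounded treedepth, with a computable but unquantified dependence. Our upper bound borrows four ideas: pruning by types [13], letting one process copy another [14], recording the start of a loop [15], and Nash-Williams' bad arrays [16]. We combine them with the Paris–Harrington principle and the standard colouring that makes homogeneous sets sparse [17].

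### B. Organization of this paper

Section II fixes notation and states the facts about ordinals that we use. Section III proves the lower bounds and then the upper bounds. Section IV concludes.

## II. Preliminaries

### A. Temporal Logic

Formulas are built from variables with $\neg,\wedge,\vee,\mathsf X,\mathsf F,\mathsf G,\mathsf U$, where $\wedge$ and $\vee$ take any finite number of arguments. They are evaluated as usual on infinite sequences of valuations, and the future includes the present. For a set $T$ of temporal operators, $\mathrm{LTL}(T)$ is the corresponding fragment and LTL-SAT$(T)$ is its satisfiability problem. This problem is in PSPACE, and in NP if $T\subseteq\{\mathsf F,\mathsf G\}$ [2]. Every satisfiable formula has a model of the form $uv^\omega$, and we call $|uv|$ its *size*.

### B. Structural Treedepth

**Definition 1.** The *syntax graph* of $\varphi$ is its syntax tree with all leaves of the same variable identified [1]. An *elimination tree* is a rooted tree on the same vertices in which any two adjacent vertices of the graph lie on a common branch. The *treedepth* of $\varphi$ is the least height of an elimination tree, counted in vertices.

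A graph of treedepth $k$ has no path with $2^k$ vertices. Hence unbounded arity is needed for the parameter to be of interest: with binary connectives, treedepth would bound $|\varphi|$.

We freely use De Morgan's laws, the duality of $\mathsf F$ and $\mathsf G$, and $\mathsf F\psi\equiv(q\vee\neg q)\,\mathsf U\,\psi$ with a fresh variable $q$. These rewritings subdivide edges a bounded number of times and attach pieces of constant size. They increase the treedepth by $O(1)$.

### C. Ordinals and Hardy Functions

Ordinals below $\varepsilon_0$ are terms in Cantor normal form. In an expression $\gamma+\omega^\beta$, the term $\omega^\beta$ is the last summand. Let $\omega_0=1$ and $\omega_{d+1}=\omega^{\omega_d}$. Let $\|\alpha\|$ be the largest coefficient occurring anywhere in $\alpha$. Put

$$(\gamma+1)[n]=\gamma,\qquad(\gamma+\omega^{\beta+1})[n]=\gamma+\omega^\beta\cdot n,\qquad(\gamma+\omega^{\lambda})[n]=\gamma+\omega^{\lambda[n]}$$

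for limits $\lambda$. Define $H_0(n)=n$ and $H_\alpha(n)=H_{\alpha[n]}(n+1)$ for $\alpha>0$. We abbreviate

$$H(n):=H_{\varepsilon_0}(n):=H_{\omega_n}(n),\qquad H^{-1}(n):=\min\{m\ge2: H(m)\ge n\}.$$

**Proposition 2.**

(a) [18], [19] If $\beta<\alpha$ and $\|\beta\|<m$, then $\beta\le\alpha[m]$. Also $\|\alpha[m]\|\le\max(\|\alpha\|,m)$. Consequently $H_\beta(n)\le H_\alpha(m)$ whenever $\beta\le\alpha$ and $\|\beta\|<n\le m$.

(b) [18], [20] Every computable function that is provably total in PA is eventually dominated by $H_{\omega_d}$ for some $d$.

(c) [18], see [19, Theorem 1]. Let $q\ge2$ and $n\ge3$, and let $\alpha$ be the tower of $q-1$ copies of $\omega$ topped by $r+5$. Every $r$-colouring of the $q$-element subsets of $[n,H_\alpha(n))$ has a homogeneous set $Y$ with $|Y|>\min Y$.

By (a), for $n\ge2$ the function $H$ is nondecreasing and $H(n)\ge H_\omega(n)>2n$. Also, (c) applies to the interval $[n,H(n))$ whenever $n>q+r+5$. Finally, $H(n+1)\ge H_{\omega_n\cdot2}(n)=H_{\omega_n}(H(n))$ for $n\ge3$. So every provably total $p$, in particular every primitive recursive one, satisfies

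$$p(n)\le H(n)\quad\text{and}\quad p(H(n))\le H(n+1)\qquad\text{for all large }n.\tag{1}$$

## III. Parameterised Complexity Results

### A. Networks

We first introduce a machine model that translates into formulas of small treedepth.

**Definition 3.** A *network* is a rooted tree whose nodes own Boolean variables, together with:

- initial values for some variables, and a variable $\mathit{acc}$ at the root;
- for each node a *rule*, which is a Boolean condition on the old and new values of the variables of that node and its ancestors;
- *gates* $y\leftrightarrow y_1\vee\dots\vee y_j$, at most one for each $y$, where the $y_i$ belong to children of the owner of $y$.

A *run* is a finite sequence of assignments that starts with the initial values. Every step must satisfy all rules, and every assignment but the last must satisfy all gates. The run is *accepting* if it ends with $\mathit{acc}$ true. The *width* of the network is the largest number of variables on a branch.

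**Lemma 4.** Given a network with $n$ nodes and width $w$, one can compute $\varphi_{\mathsf U}\in\mathrm{LTL}(\mathsf U)$ and $\varphi_{\mathsf X}\in\mathrm{LTL}(\mathsf X,\mathsf F)$ in time $\mathrm{poly}(n,2^w)$. Given also a number $t$, one can compute $\varphi_{\mathsf F}\in\mathrm{LTL}(\mathsf F)$ in time $\mathrm{poly}(n,2^w,t)$. All three have treedepth $O(w)$, and the following hold.

(a) If one of them has a model of size $N$, there is an accepting run of at most $N$ steps.

(b) If there is an accepting run, then $\varphi_{\mathsf U}$ and $\varphi_{\mathsf X}$ are satisfiable. So is $\varphi_{\mathsf F}$ if the run has at most $t$ steps.

*Proof.* Introduce a variable $e$, and for each network variable $p$ a copy $p'$ standing for its new value. Each formula has the form

$$\mathit{Init}\wedge\mathsf{FG}e\wedge\mathsf G\bigwedge_C(\mathit{acc}\vee C),$$

where $\mathit{Init}$ lists the initial values and $C$ ranges over the following clauses:

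1. a CNF of every rule, with new values primed;
2. the clauses $\neg y\vee y_1\vee\dots\vee y_j$ and $\neg y_i\vee y$ of every gate;
3. $\neg a'\vee\neg d\vee N_{a,d}$ for every literal $a$ over a network variable and every $d\in\{e,\neg e\}$.

In $\varphi_{\mathsf U}$ let $N_{a,d}=d\,\mathsf U\,(\neg d\wedge a)$. In $\varphi_{\mathsf X}$ let $N_{a,d}=\mathsf X(\neg d\wedge a)$. In $\varphi_{\mathsf F}$ let $N_{a,d}=z_0\vee\dots\vee z_{t-1}$ with fresh variables, and for each such variable $z$ add the outer conjunct

$$\neg\mathsf F\big(z\wedge\mathsf F(\neg z\wedge\mathsf Fz)\big)\wedge\mathsf G\big(z\to((d\vee a)\wedge\mathsf F(z\wedge\neg d\wedge a))\big).$$

Its first half says that the times at which $z$ holds form an interval. So in all three versions $d\wedge N_{a,d}$ implies $d\,\mathsf U\,(\neg d\wedge a)$.

For (a), split the model into maximal intervals on which $e$ is constant. Because of $\mathsf{FG}e$, the value of $e$ changes at most $N$ times. Suppose $\mathit{acc}$ is false at the start of an interval. Then the clauses of type 3 force a next interval, which starts with the current primed values. Hence the starting points, up to the first one satisfying $\mathit{acc}$, form an accepting run.

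For (b), follow the run and then repeat its last assignment forever. Let $e$ alternate during the run and stay true from its end on. If $a'\wedge d$ holds at a time $i$ before the end, let the variable $z_i$ of $N_{a,d}$ hold exactly at times $i$ and $i+1$. All other fresh variables are always false.

For the treedepth, put $e$, $\mathit{acc}$ and the outer connectives on a path. Below it place the tree of the network. Replace each node by a path containing its variables, their primed copies and the long clauses of its gates. Every other clause has its network variables on one branch and is hung below the lowest of them. The variables $z_i$ become children of their clause. The remaining components have constant size and have their neighbours on one branch. The height is $3w+O(1)$. ∎

### B. A Tower of Trees

For $n\ge2$ define a descent on nonzero ordinals by

$$s_n(\gamma+1)=\gamma,\qquad s_n(\omega)=n-1,\qquad s_n(\gamma+\omega^\beta)=\gamma+\omega^{s_n(\beta)}\cdot n\quad\text{in all other cases.}$$

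Induction on terms gives $\alpha[n-1]\le s_n(\alpha)<\alpha$. The exception at $\omega$ ensures that for all $\alpha>0$,

$$1+\alpha=\gamma+\omega^\beta\quad\Longrightarrow\quad1+s_n(\alpha)=\begin{cases}\gamma&\text{if }\beta=0,\\ \gamma+\omega^{s_n(\beta)}\cdot n&\text{if }\beta>0.\end{cases}\tag{2}$$

Fix $h\ge3$. We build $h$ trees on the same vertices $h,h+1,h+2,\dots$, all with root $o=h$. At each *level* $r\in\{1,\dots,h\}$, every vertex $x>o$ receives an *$r$-parent* $p_r(x)<x$. We use the following notation.

- $P_r(x)$ is the path of level $r$ from $o$ to $x$, including both ends.
- For $r\ge2$, $n_r(y,x)$ is the number of $r$-children of $y$ that lie on $P_{r-1}(x)$.
- The *ranks* are $b_r(o)=\omega_{h-r}$ and $b_r(x)=s_u(b_r(u))$, where $u=p_r(x)$.
- The *capacity* $\mathrm{cap}_r(y)$ is $y$ if $b_r(y)>0$, and $0$ otherwise.

If $b_1(x-1)>0$, we may add the vertex $x$. We put $p_1(x)=x-1$ and then, for $r=1,\dots,h-1$ and $u=p_r(x)$,

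$$p_{r+1}(x)=\max\{y\in P_{r+1}(u): n_{r+1}(y,u)<\mathrm{cap}_{r+1}(y)\}.\tag{3}$$

Thus $n_{r+1}(\cdot,x)$ arises from $n_{r+1}(\cdot,u)$ by adding one at $p_{r+1}(x)$. In particular these numbers never exceed the capacities.

**Lemma 5.**

(a) The construction is well defined, and $p_h(x)=o$ for all $x>o$.

(b) It can be continued at least up to the vertex $H(h-1)+1$.

(c) Let $r<h$ and $z\in P_{r+1}(x)$. Then $z\in P_r(x)$, and $z\in P_{r+1}(v)$ for every $v\in P_r(x)$ with $v\ge z$. Moreover $n_{r+1}(y,x)=n_{r+1}(y,z)$ for all $y<z$.

*Proof.* (a) We maintain, for all $r<h$ and all vertices $u$, the identity

$$1+b_r(u)=\sum_{y\in P_{r+1}(u),\;y<u}\omega^{s_y(b_{r+1}(y))}\cdot\big(y-n_{r+1}(y,u)\big)\;+\;\omega^{b_{r+1}(u)}.\tag{4}$$

The sum is taken in increasing order of $y$. Its exponents are ranks along a path, so they do not increase. The identity holds for $u=o$.

Let $u=p_r(x)$ have $b_r(u)>0$, as is the case for $r=1$. Then the right side of (4) is not $1$. So $b_{r+1}(u)>0$ or some coefficient is positive. Hence the maximum $y$ in (3) exists. It has $b_{r+1}(y)>0$, which lets us proceed to the next level.

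If $y=u$, passing from $u$ to $x$ replaces the last summand $\omega^\beta$ of the right side by $\omega^{s_u(\beta)}\cdot(u-1)+\omega^{s_u(\beta)}$.

If $y<u$, the last summand is $1$ and all coefficients after that of $y$ vanish. Passing to $x$ deletes this $1$, lowers the coefficient of $y$ by one, and appends one summand with the same exponent. The net effect is to delete the $1$.

In both cases (2) yields (4) for $x$. Finally, $o$ is the only vertex of positive rank at level $h$.

(b) Let $\beta_o=\omega_{h-1}$ and $\beta_{x+1}=\beta_x[x-1]$ as long as $\beta_x>0$. Then $\|\beta_x\|<x-1$. We show $b_1(x)\ge\beta_x$ by induction. We have $b_1(x+1)\ge b_1(x)[x-1]$. The latter equals $\beta_{x+1}$ if $b_1(x)=\beta_x$, and otherwise it is at least $\beta_x$ by Proposition 2(a). So the construction continues while $\beta_x>0$, that is, until $x-1=H(h-1)$.

(c) By (3), $P_{r+1}(x)\setminus\{x\}\subseteq P_{r+1}(p_r(x))$. Induction along $P_r(x)$ gives the first two statements. The second shows that every vertex after $z$ on $P_r(x)$ has an $(r+1)$-parent that is at least $z$. This gives the third. ∎

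### C. Walking through the Tower

Level $1$ is a long path and level $h$ is a star. We now move a token along the path using only moves in the star.

Stop the construction at a vertex $L$. Every vertex $y$ has counters $c_1(y),\dots,c_h(y)\in\{0,\dots,y\}$, initially zero. It also has pointers $\pi_r(y)$ to $r$-children. We fix $\pi_1(y)=y+1$ for $y<L$, and the other pointers are initially undefined. The token starts at $o$.

In the following program, $y$ always denotes the current position of the token. The instruction Select$_r$ follows the pointers $\pi_{r-1}$ from $y$, without moving the token, and sets $\pi_r(y)$ to the $c_r(y)$-th $r$-child of $y$ that it meets. Select$_1$ does nothing. The instruction *tick* has no effect for now.

```
Up_h:    put the token on o
Down_h:  Select_h;  put the token on π_h(o)

Up_r (r < h):
    Up_{r+1};  Add(r+1, −1)
    while c_{r+1}(y) > 0 do Down_{r+1}

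Down_r (r < h):
    Select_r
    while c_{r+1}(y) = cap_{r+1}(y) do Up_{r+1}
    Add(r+1, +1);  Down_{r+1}

Add(r, δ):
    tick
    if y = o then tick h−1 more times
    else repeat
        Up_1;  Add(1, +1)
        done := (c_1(y) = y);  if done then c_1(y) := 0
        Down_1;  tick
    until done
    c_r(y) := c_r(y) + δ
```

For $r\ge2$, say that level $r$ *describes $x$ below $M$* if

- $c_r(y)=n_r(y,x)$ for all $y<M$, and
- $\pi_{r-1}(y)$ is the successor of $y$ on $P_{r-1}(x)$ for all $y<\min(x,M)$ on that path.

Lemma 5(c) gives the following.

$$\text{If }z\in P_r(x),\text{ then level }r\text{ describes }x\text{ below }z\text{ iff it describes }z\text{ below }z.\tag{5}$$

A procedure *stays below* $M$ if it accesses no counter, changes no pointer and calls no Add at a vertex $\ge M$.

**Lemma 6.**

(a) Suppose the token is at $x$, levels $2,\dots,h$ describe $x$ below $x$, and $c_1(y)=0$ for $y<x$. Then Add terminates after exactly $x$ ticks of its own, and these assumptions hold again. Apart from its final assignment, it stays below $x$.

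(b) Let $u=p_r(x)$ and $\{v,v'\}=\{u,x\}$. Suppose that the token is at $v$, that levels $2,\dots,r$ describe $x$ below $x$, that levels $r+1,\dots,h$ describe $v$ below $x$, and that $c_1(y)=0$ for $y<x-1$. Then Down$_r$ (if $v=u$) or Up$_r$ (if $v=x$) terminates, and the assumptions then hold with $v'$ in place of $v$. The procedure stays below $x$ and restores all counters $c_1$.

Each of these calls takes $L^{O(hL)}$ instructions, and every Select finds its target.

*Proof.* We use induction on $x$. For fixed $x$ we prove (b) for $r=h,\dots,1$, and then (a).

If $r\ge2$, then level $r$ describes $x$ below $x$. So $c_r(u)=n_r(u,x)$, the pointers $\pi_{r-1}$ lead from $u$ to $x$, and Select$_r$ at $u$ sets $\pi_r(u)=x$. This settles (b) for $r=h$.

Let $r<h$ and $z=p_{r+1}(x)$. Between the subcalls of Up$_r$ and Down$_r$ we maintain three facts, all below $x$:

- levels $2,\dots,r$ describe $x$;
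- level $r+1$ describes $u$ or $x$;
- the higher levels describe the position of the token.

As we check below, each subcall takes place at a vertex or edge of the level-$(r+1)$ path to the vertex that level $r+1$ currently describes. This path is contained in $P_j(x)$ for all $j\le r$. Hence (5) supplies the assumptions of the induction hypothesis. The subcall stays below some vertex $M\le x$, and the token is at most $M$ before and after it. So the counters of the higher levels in $[M,x)$ are zero and remain zero, as the third fact requires.

In Down$_r$, level $r+1$ initially describes $u$. The loop ascends $P_{r+1}(u)$, and by (3) it stops at $z$. The increment turns the counters $n_{r+1}(\cdot,u)$ into $n_{r+1}(\cdot,x)$. All subcalls so far have left $\pi_r(u)=x$ unchanged. Thus level $r+1$ now describes $x$, and Down$_{r+1}$ moves the token from $z$ to $x$.

In Up$_r$, level $r+1$ initially describes $x$, and the first subcall moves the token to $z$. After the decrement, level $r+1$ describes $u$. The loop then descends $P_{r+1}(u)$. It stops at $u$, the only vertex $y$ of this path with $n_{r+1}(y,u)=0$. This proves (b).

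Statement (a) is clear for $x=o$. For $x>o$, apply (b) with $r=1$ and (a) at $x-1$. Each round of the loop increments $c_1(x-1)$ and returns to $x$. After $x-1$ rounds this counter is reset and the loop ends. Together with the first tick, this makes $x$ ticks.

A move at level $r<h$ makes at most $L$ moves at level $r+1$ and one call of Add at a smaller vertex. Add makes $O(L)$ moves and calls at a smaller vertex. So passing from $x-1$ to $x$ multiplies the time bound by $L^{O(h)}$. ∎

In particular, from the initial state, Up$_1$ and Down$_1$ move the token freely along $o,\dots,L$.

The program needs little control memory. Calls of Add that are open at the same time belong to different vertices. Between two consecutive such calls, the call stack holds at most one frame of constant size per level. We let Add store the current segment of the stack at its vertex on entry and fetch it on exit. Then $O(h)$ bits of central control and $O(h)$ bits of storage per vertex suffice.

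**Lemma 7.** Fix a nondeterministic one-tape Turing machine. Suppose the tower with $h$ levels has $\ell$ vertices $o,\dots,L$, and let $N=2^{2^\ell}$. For every initial content of $N$ tape cells there is a network of width $O(h)$, constructible from the tower in time $N^{O(1)}L^{O(h)}$, with the following properties.

- An accepting computation of $t\ge1$ steps on these cells yields an accepting run of at most $t\cdot N^{O(1)}L^{O(hL)}$ steps.
- An accepting run of $t$ steps yields an accepting computation of at most $t$ steps.

*Proof.* The root of the network is a *controller*. It holds the central control of the program and displays the current instruction. Below it we place a *device*. The nodes of the device are the sequences

$$(v_1,\dots,v_r)\quad\text{with }0\le r\le h\text{ and }v_j\in P_j(v_{j-1}),\text{ where }v_0=L,$$

ordered by prefix. Consider such a node with $r\ge1$, and write $y=v_r$ and $v=v_{r-1}$. It maintains three pieces of data.

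- It has $y$ additional leaves, called *beads*, of which $c_r(y)$ are switched on. If $r\ge2$, then $n_r(y,v)$ fixed beads are *red*. Red beads are switched on first and off last. A constant number of gates therefore tell the node whether $c_r(y)$ is $0$, whether it is $y$, and how it compares with $n_r(y,v)$.
- A bit $\mathit{ok}$ says that $y\ne v$ and that $\pi_r(y)$ is the successor of $y$ on $P_r(v)$. For $r=1$ this bit is constant.
- A bit $\mathit{here}$ says that the token is at $y$.

The bits $\mathit{here}$ are defined by rules. The controller knows whether the token is at $o$, which settles the case $y=o$. The token is at $y\ne o$ iff it is not at $o$ and $\pi_h(o)=y$. If $r<h$, the latter condition is the bit $\mathit{ok}$ of the descendant $(v_1,\dots,v_{r-1},y,\dots,y,o)$ of length $h$. If $r=h$, then $y=v$ and the node copies the bit $\mathit{here}$ of its parent.

Instructions are executed by the nodes with $\mathit{here}$. Tests are answered through a chain of gates, and capacities are built into the rules. The node $(y)$ holds the $O(h)$ bits of storage of $y$. Resetting $c_1(y)$ switches off all beads of that node. It remains to implement Select and Add.

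**Claim.** Select$_r$ can be implemented with $O(1)$ variables per node.

*Proof.* Let $r\ge2$, let the token be at $y$, and put $c=c_r(y)\ge1$. Let $x$ be the child that is selected, so $n_r(y,x)=c$. A node $(\mu,v,y)$, where $\mu=(v_1,\dots,v_{r-2})$, must decide whether $x$ is the successor of $y$ on $P_r(v)$. By Lemma 5(c) this requires $n_r(y,v)=c$, which the node can test.

Assume $n_r(y,v)=c$. Let $x'$ be the successor of $y$ on $P_r(v)$, and put $P=P_{r-1}(v_{r-2})$. By Lemma 5(c), $x'$ is the $c$-th $r$-child of $y$ on $P$. Thus $x=x'$ iff $\pi_{r-1}$ follows $P$ at every $v'\in P$ with $y\le v'<x'$. Again by Lemma 5(c), these are exactly the $v'\in P$ with $y\in P_r(v')$ and $n_r(y,v')<c$.

So $x\ne x'$ iff some child $(\mu,v')$ of $\mu$ has $\mathit{ok}$ false and itself has a child with $\mathit{here}$ whose counter exceeds its number of red beads. Two layers of gates compute this condition at $\mu$, where the rule of $(\mu,v,y)$ can read it. ∎

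Each bead has a further bit *used*. At every tick of a call Add$(r,\delta)$, each node of length $r$ with $\mathit{here}$ must choose a nonempty set of its unused beads and mark them as used. Nonemptiness is checked by a gate. The beads chosen at the first tick are also switched:

- for $\delta=+1$ they must be off, and red if some red bead is off;
- for $\delta=-1$ they must be on, and non-red if some non-red bead is on.

When the call returns, these nodes clear their marks.

**Claim.** The network can follow the program, and every run follows it for as long as the run lasts. This also holds if several copies of the device obey the same controller.

*Proof.* Choosing one suitable bead at every tick gives a faithful run. In an arbitrary run, we show by induction on time that all data agree with the program, except possibly the beads on which an open call of Add is working.

By Lemma 6(a), the program does not consult those beads while the call is open. Hence the controller issues the correct instructions. When a call at $y$ returns, it has made exactly $y$ ticks. In each participating node, every one of these ticks used at least one of the $y$ beads. Therefore each used exactly one, and the counter has changed by exactly $\delta$. ∎

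The nodes $(y)$ now form a *tape* of $\ell$ cells: each cell knows whether the head is on it, and the controller can move the head.

From a device providing a tape of $m$ cells we obtain one with $2^m$ cells. Give each cell one more bit, so that the tape stores an $m$-bit number $J$. Put $2^m$ copies of the device below a new node, and build the binary digits of $j$ into the cells of copy $j$. All copies store the same $J$, and a gate tells the top node of copy $j$ whether $J=j$. These top nodes are the new cells. The head is moved by adding $\pm1$ to $J$, which takes $O(m)$ moves on the old tape.

Doing this twice gives $N$ cells, on which the controller simulates the Turing machine. It sets $\mathit{acc}$ when the machine accepts. The controller, the nodes $(y)$ and the constantly many layers between them have $O(h)$ variables per node. All other nodes have $O(1)$ variables, and the depth is $h+O(1)$. So the width is $O(h)$. The bound on the length of the run follows from Lemma 6. ∎

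### D. Lower Bounds

**Theorem 8.** There is a constant $c$ such that the following holds whenever $T$ contains $\mathsf F$, $\mathsf G$ or $\mathsf U$.

(a) For all large $k$, some satisfiable $\mathrm{LTL}(T)$-formula of treedepth at most $k$ has no model of size less than $H(\lfloor k/c\rfloor)$.

(b) LTL-SAT$(T)$ is NP-hard on formulas $\varphi$ of treedepth at most $c\cdot H^{-1}(|\varphi|)$.

(c) If moreover $T$ contains $\mathsf U$ or $\mathsf X$, it is PSPACE-hard on these formulas.

*Proof.* By the rewritings of Section II-B, each such fragment can express $\varphi_{\mathsf F}$. Each fragment in (c) can express $\varphi_{\mathsf U}$ or $\varphi_{\mathsf X}$. By Lemma 5(b), for $m\ge2$ the tower with $m+1$ levels has at least

$$H(m)-m+1\ge\max\{m,H(m)/2\}\tag{6}$$

vertices.

For (a), take $h=m+1$ and $\ell=H(m)-m+1$. Apply Lemma 7 to a machine that walks to the last cell and accepts there. The network has an accepting run, and every accepting run has at least $N-1\ge H(m)$ steps. Lemma 4, with $t$ large enough, gives a satisfiable formula of treedepth $O(m)$ without a model of size less than $H(m)$.

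For (b) and (c), fix a machine for an NP-complete or PSPACE-complete problem. Given an input, let $n\ge4$ be a polynomial bound on its length and on the time or space of the machine, respectively. Put $\ell=\lceil\log_2\log_2n\rceil$, so that $n\le N\le n^2$. Let $h\ge3$ be least such that the tower reaches $\ell$ vertices. By (6),

$$h\le\ell+2\qquad\text{and}\qquad h\le H^{-1}(n)+1.$$

Thus $L=O(\log\log n)$ and $L^{O(hL)}=n^{o(1)}$. The ranks are terms of length $L^{O(L)}$, so $h$ and the tower can be found in polynomial time. The network of Lemma 7 is then computable in polynomial time. In case (b), an accepted input has an accepting run whose length is bounded by a fixed polynomial, which we use as $t$.

Lemma 4 now gives a polynomial-time reduction. The resulting formula has treedepth $O(h)=O(H^{-1}(n))$ and length at least $n$. ∎

**Corollary 9.** Let $T$ contain $\mathsf F$, $\mathsf G$ or $\mathsf U$, and let $c$ be as in Theorem 8. Suppose LTL-SAT$(T)$ is decidable in time $f(k)\cdot|\varphi|^{O(1)}$, where $k$ is the treedepth. If $f(k)\le H(\lfloor k/(2c)\rfloor)$ for all large $k$, then P = NP. In particular this follows if $f$ is provably total in PA. For the fragments of Theorem 8(c), it even follows that P = PSPACE.

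*Proof.* On the formulas of Theorem 8(b) and (c) we have $\lfloor k/(2c)\rfloor<H^{-1}(|\varphi|)$. Hence $f(k)\le|\varphi|+O(1)$, and the algorithm runs in polynomial time. If $f$ is provably total, so is $m\mapsto\max\{f(k):k<2c(m+1)\}$. By (1) this function is eventually at most $H(m)$. ∎

### E. Upper Bounds

The next theorem shows that Theorem 8(a) and Corollary 9 are tight up to the constant.

**Theorem 10.** Satisfiability of LTL formulas $\varphi$ of treedepth $k$ is decidable in time $H(O(k))\cdot|\varphi|$. Every satisfiable such formula has a model of size $H(O(k))$.

*Proof.* We may assume that $\varphi$ uses only $\neg,\vee,\mathsf X,\mathsf U$. An elimination tree of height $k$ can be computed in time $2^{O(k^2)}|\varphi|$ [21]. Call the right argument of $\mathsf U$ a second argument, and every other argument a first argument. Label each vertex with:

- its operator, or the mark "variable";
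- whether it is the output;
- for each ancestor, identified by its depth, whether one of the two vertices is a first or second argument of the other.

There are $K=2^{O(k)}$ labels. From now on a *tree* is any tree of height at most $k$ with such labels. Its labels determine the arguments of every vertex, where references to missing ancestors are ignored.

A *snapshot* gives each vertex a state $(\mathit{val},\mathit{in}_1,\mathit{in}_2)\in\{0,1\}^3$, where $\mathit{in}_j$ is the disjunction of the values of its $j$-th arguments. A *lasso* of length $b$ is a sequence of snapshots $\sigma_0,\dots,\sigma_b$ with $\sigma_a=\sigma_b$ for a given $a<b$. It must satisfy three conditions, each of which concerns a single vertex.

- An output has value $1$ at time $0$.
- For $t<b$, the value at time $t$ is $\neg\mathit{in}_1(t)$ for $\neg$, is $\mathit{in}_1(t)$ for $\vee$, is $\mathit{in}_1(t+1)$ for $\mathsf X$, and is $\mathit{in}_2(t)\vee(\mathit{in}_1(t)\wedge\mathit{val}(t+1))$ for $\mathsf U$.
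- A $\mathsf U$-vertex is *discharged*, meaning $\mathit{val}=0$ or $\mathit{in}_2=1$, at some time in $(a,b]$.

Call a tree *satisfiable* if it has a lasso. The tree of $\varphi$ is satisfiable iff $\varphi$ is, and a lasso of length $b$ yields a model of size $b$.

A *folding* of $A$ onto $B$ is a map that preserves the root and the labels and sends the children of each vertex onto the children of its image. If one exists, we write $B\preceq A$ and say that $A$ is *above* $B$. A folding sends the $j$-th arguments of a vertex onto those of its image. So a sequence of state assignments on $B$ is a lasso iff its pull-back to $A$ is one. In particular, a tree above a satisfiable tree is satisfiable.

Identify children with their subtrees. Then $B\preceq A$ holds iff the root labels agree, every child of $A$ is above some child of $B$, and the children of $B$ can be matched injectively to children of $A$ above them.

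The *$m$-type* of a tree consists of its root label and, for each $m$-type, the number of children of that type, capped at $m$. Write $A\equiv_mA'$ if the types agree. Let $A|m$ result from keeping, bottom-up, at most $m$ children of each type. We also use these notions when the labels carry extra annotations. Forgetting annotations preserves $\equiv_m$.

**Claim 1.**

(i) $A|m\preceq A$ and $A|m\equiv_mA$.

(ii) If $B\preceq A\equiv_mA'$ and $|B|\le m$, then $B\preceq A'$.

(iii) If $A\equiv_mA'$, then some $A''\equiv_mA$ folds onto both.

*Proof.* Use induction on the height. For (i), children of the same type have isomorphic reductions, so a deleted child folds onto a retained one. For (ii), the same types occur among the children of $A$ and $A'$, and the matching uses at most $m$ children of each type. For (iii), the two lists of children of a given type have equal length, or both have length at least $m$. Pair them up, repeating entries of the shorter list, and combine each pair by induction. ∎

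Let $\mathrm{tow}(n)$ be a tower of $n$ twos, and put $g(m)=\mathrm{tow}(m+dk)$ for a sufficiently large constant $d$. Fix a satisfiable tree $A$.

**Claim 2.** For every $m\ge1$ there is a satisfiable $A_m\equiv_mA$ with $|A_m|\le g(m)$.

*Proof.* Among all trees of the same $m$-type as $A$, choose one with a shortest lasso. For $t\le a$, annotate each vertex with its state at time $t$. For $t>a$, annotate it with its states at times $a$ and $t$, and with whether it was discharged in $(a,t]$.

Suppose two times $t<t'$, both at most $a$ or both greater than $a$, give the same annotated $m$-type. By Claim 1(iii), some tree of this type folds onto both annotated trees. Pull back the lasso up to $t$ along the first folding, and from $t'$ on along the second. The annotations guarantee that the pieces fit, that the loop closes, and that every $\mathsf U$-vertex is discharged. This is a shorter lasso, a contradiction.

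Hence $b$ is at most twice the number of annotated $m$-types. Now annotate each vertex with its entire sequence of states and reduce the tree as in Claim 1(i). The result $A_m$ inherits the lasso. With $K'$ labels, the numbers of types of successive heights satisfy $\tau_{j+1}\le K'(m+1)^{\tau_j}$, and a reduced tree has at most $(m\tau_k+1)^k$ vertices. So $b$ and $|A_m|$ are bounded by $O(k)$-fold exponentials in $m+k$, and hence by $g(m)$. ∎

The tree $A$ need not be above $A_m$, because $A_m$ may have more children of a frequent type. We show that this cannot happen for all small $m$.

**Claim 3.** There is $n=O(k)$, independent of $A$, such that $A_m\preceq A$ for some $m\le H(n)$.

*Proof.* Suppose not. By Claim 1(ii), $A_m\not\preceq A_{m'}$ whenever $g(m)\le m'\le H(n)$.

For an increasing tuple $s$ of numbers, let $s^-$ omit its last entry and $s^+$ its first. We assign subtrees $B_s$ to certain tuples of odd length and *witnesses* to certain tuples of even length. We start with $B_{(m)}=A_m$.

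Let $s$ have even length, and suppose that $B_{s^-}$ and $B_{s^+}$ are defined with $B_{s^-}\not\preceq B_{s^+}$. By Hall's theorem one of the following reasons applies, for a suitable set $X_s$ of children of $B_{s^-}$:

1. the root labels differ, and $X_s=\emptyset$;
2. $X_s$ contains all children, and some child of $B_{s^+}$ is above no member of $X_s$;
3. fewer than $|X_s|$ children of $B_{s^+}$ are above a member of $X_s$.

Fix a reason and its set as the witness of $s$. Let $\mu_1(s)<3K$ encode the reason and the root label of $B_{s^-}$. Put $\mu_2(s)=3K-\mu_1(s)$ and $\mu_3(s)=|X_s|$. All three numbers are at most $g(\max s)$.

Now let $s$ have odd length, and suppose that $s^-$ and $s^+$ have witnesses. Call $s$ *faulty* if $\mu_j(s^-)>\mu_j(s^+)$ for some $j$. If $s$ is not faulty, both witnesses have the same reason and the same label, and $|X_{s^+}|\ge|X_{s^-}|$. Equality of the labels excludes reason 1. For either other reason, some member of $X_{s^+}$ is above no member of $X_{s^-}$. Let $B_s$ be such a member.

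For a tuple $t$ of even length at least four, this choice ensures $B_{t^-}\not\preceq B_{t^+}$ whenever both are defined, because $(t^-)^+=(t^+)^-$. If $s$ has length $2j+1$, then $B_s$ is rooted at distance $j$ from the root of some $A_m$. So $B_s$ is never defined for length $q=2k+1$.

Put $f_0(x)=x+1$, and let $f_{i+1}(x)$ result from applying $f_i$ to $x$ exactly $\lfloor x/2\rfloor$ times. Then $f_4(x)\ge2\,\mathrm{tow}(2x)$ for large $x$. Colour a tuple $m_1<\dots<m_q$ with the following data:

- the largest $i\le4$ such that $f_i(m_1)\le m_2$;
- whether it has a faulty prefix;
- if so, the length of the shortest faulty prefix $s$, the least $j$ with $\mu_j(s^-)>\mu_j(s^+)$, and whether $\mu_j(s^+)<m_1/2$.

There are $O(k)$ colours. Choose $n=O(k)$ so large that Proposition 2(c) applies to $[n,H(n))$, that $n\ge8q$, and that $f_4(x)\ge2g(x)$ for $x\ge n$. Take a homogeneous set $Y$ with $|Y|>\min Y$ and remove its $q$ largest elements. The rest, $Z=\{z_0<z_1<\cdots\}$, has more than $z_0/2+3q$ elements. Every tuple from $Z$ of length at most $q$ is a prefix of a $q$-tuple from $Y$.

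If the common colour had $i<4$, then $z_{\lfloor z_0/2\rfloor}\ge f_{i+1}(z_0)$, contradicting the maximality of $i$. Hence $z_{l+1}\ge2g(z_l)$ for all $l$, and all pairs from $Z$ have witnesses. If there were no faulty prefixes, $B_s$ would be defined for tuples of length $q$, which is impossible.

So the colour specifies a length $p+1$ and an index $j$, and the natural numbers $a_l=\mu_j(z_l,\dots,z_{l+p-1})$ strictly decrease. If the last entry of the colour is "yes", then $a_1<z_0/2$, although more than $z_0/2$ terms follow. If it is "no", then

$$a_{p+1}\ge z_p/2\ge g(z_{p-1})\ge a_0.$$

Both cases are contradictory. ∎

Put $m^*=g(H(n))$. By Claims 2 and 3, every satisfiable tree $A$ is above a tree $B$ that has at most $m^*$ vertices and a lasso of length at most $m^*$. This bounds the size of a model. Claim 1 gives $B\preceq A|m^*\preceq A$. Hence a tree is satisfiable iff its reduction with threshold $m^*$ is.

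The algorithm computes this reduction bottom-up and tests it exhaustively. The number $m^*$, the work per vertex and the cost of the test are all bounded by primitive recursive functions of $H(n)$. By (1), they are at most $H(O(k))$. ∎

**Corollary 11.** The following sentence is true but not provable in PA: *for every $k$ there is an $N$ such that every satisfiable $\mathrm{LTL}(\mathsf F)$-formula of treedepth at most $k$ has a model of size at most $N$.* Here satisfiability is expressed as the existence of a model $uv^\omega$.

*Proof.* The sentence is true by Theorem 10. The proofs of Lemmas 4 to 7 concern finite objects, with ordinals treated as terms. They use ordinary induction only and can be carried out in PA, provided that Lemma 5(b) is read as it was proved: the tower can be extended as long as $\beta_x>0$.

Now argue in PA. If the computation of $H(h-1)$ does not terminate, then there are arbitrarily long towers with $h$ levels. The proof of Theorem 8(a) turns them into satisfiable formulas of treedepth $O(h)$ whose smallest models are arbitrarily large. So the sentence implies that $H$ is total. By (1), PA does not prove this. ∎

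The remaining fragments behave very differently.

**Proposition 12.** For $T\subseteq\{\mathsf X\}$, LTL-SAT$(T)$ is decidable in time $2^{O(k2^k)}|\varphi|$ on formulas of treedepth $k$, and satisfiable formulas have models of size at most $2^k$.

*Proof.* Every occurrence of a variable $p$ lies below some number $i<2^k$ of operators $\mathsf X$. Replace it by a variable $p_i$ and read $\mathsf X$ as the identity. This gives an equisatisfiable Boolean circuit of treedepth at most $k2^k$. Solve it by dynamic programming along the elimination tree. For each ancestor, record its value and whether an argument justifying this value has been found. ∎

| Operators | Worst-case smallest model | Running time | At treedepth $O(H^{-1}(\lvert\varphi\rvert))$ |
|---|---|---|---|
| $\emptyset$ or $\mathsf X$ | at most $2^k$ | $2^{O(k2^k)}\lvert\varphi\rvert$ | in P |
| $\mathsf F$, $\mathsf G$ or both | $H(\Theta(k))$ | $H(O(k))\lvert\varphi\rvert$ | NP-complete |
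| all other sets | $H(\Theta(k))$ | $H(O(k))\lvert\varphi\rvert$ | PSPACE-complete |

*Table 1. LTL satisfiability parameterised by treedepth $k$, where $H=H_{\varepsilon_0}$.*

## IV. Conclusion

Treedepth lies below formula length and makes satisfiability fixed-parameter tractable for all LTL operators. As soon as F, G or U is present, its cost is $H_{\varepsilon_0}(\Theta(k))$. This holds unconditionally for the size of models, and for the running time unless P = NP.

Treedepth alone does not help with model checking. Take the structure of [2] whose paths choose truth assignments, and label each literal state with the clauses $c_j$ of a given CNF that it satisfies. The formula $\neg\bigwedge_j\mathsf Fc_j$ has treedepth three, and it holds on all paths iff the CNF is unsatisfiable.

We have not determined the best constant in the argument of $H_{\varepsilon_0}$. It would also be useful to know which restrictions on the nesting of large conjunctions and disjunctions bring the dependence down to an elementary function.
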